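# A Short Proof of the Deviation Bound for Resilient Consensus with Trust and Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the resilient consensus protocol of Ballotta and Yemini, in which agents filter their neighbors through noisy trust observations and are anchored to their initial states by a weight $ce^{-\gamma t}$. The main theorem for this protocol bounds the probability that the agents end up far from the nominal consensus. It assumes bounded states, a connected legitimate subgraph, and informative trust observations that are independent over time. We prove it, with the same constants, in a few lines. With two or more legitimate agents, it follows from the state bound alone, so the stated bound is uninformative. With one legitimate agent, it follows from a scalar recursion. Under the same assumptions, a separate short argument gives *(i)* a pathwise estimate that implies the theorem with half of its right-hand side, and *(ii)* a tail bound that vanishes faster than exponentially in $1/\gamma$ as $\gamma\to0$.

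## I. Introduction

Distributed averaging lets a network agree on a value using only local messages, but one agent that ignores the update rule can steer the outcome. Defenses that inspect the transmitted data, such as the W-MSR algorithm [2], need redundant connectivity for their guarantees.

A second line of work draws evidence from the communication channel. Yemini, Nedić, Goldsmith, and Gil [3] showed that accumulated trust observations classify all neighbors correctly after an almost surely finite time. They also bounded the error incurred when averaging starts after an observation window. Ballotta and Yemini [1] replaced the window with a decaying anchor to the initial state, building on the use of the Friedkin–Johnsen model [5] for resilience in [4]. Their main result, [1, Theorem 1], bounds the probability of a large asymptotic deviation from the nominal consensus.

The proof in [1] expands the trajectory into products of random matrices and separates the contributions of legitimate and malicious agents. It then splits the first contribution further, bounds diagonal entries of the resulting matrices, and estimates an infinite product through the dilogarithm. The closest later works are by Ballotta, Vékássy, Gil, and Yemini. In [6], they show that a common vanishing anchor preserves the nominal consensus when the weights are fixed and there are no adversaries. In [7], they improve the bounds of [1], again through transition matrices and separate contributions.

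In this paper, we prove [1, Theorem 1] without any of these matrix estimates. With at least two legitimate agents, its right-hand side is at least $2\eta/\epsilon$, where $\eta$ bounds the states and $\epsilon$ is the threshold. The deviation never exceeds $2\eta$, so Markov's inequality finishes the proof. The cap $2\eta$ also appears in [7, Proposition 2], for the legitimate contribution, but we have not seen it used to prove the theorem. Because this proof shows the original bound to be uninformative, we also derive an informative one, from two scalar recursions.

Section II describes the model. Section III-A computes the consensus value. Section III-B1 contains the short proof, which does not use Section III-A, and Section III-B2 contains the sharper bound. Section IV evaluates the bounds on an example.

## II. Setup

### A. System Model and Problem Formulation

**Network.** The agents form a fixed directed graph and are divided into a set $\mathcal L$ of $L$ legitimate agents and a set $\mathcal M$ of $M$ malicious agents. Agent $i$ has state $x_t^i\in\mathbb R$ at time $t\ge0$ and hears from a set $\mathcal N_i$ of other agents. The vector $x_t^{\mathcal L}$ collects the legitimate states, and $d_{\rm M}\doteq\max_{i\in\mathcal L}|\mathcal N_i|$. Malicious agents may act in any way allowed by the first assumption below.

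**Assumption 1** (State bound). There is $\eta>0$ such that $|x_t^i|\le\eta$ for all agents $i$ and times $t$.

**Assumption 2** (Connectivity). The subgraph induced by $\mathcal L$ is strongly connected.

We take $d_{\rm M}\ge1$. Otherwise there is a single legitimate agent, its state never changes, and there is no deviation to bound.

**Consensus Task.** Let $\overline W\in\mathbb R^{L\times L}$ be the stochastic matrix whose $i$th row is uniform on $(\mathcal N_i\cap\mathcal L)\cup\{i\}$. It is irreducible with positive diagonal. By the Perron–Frobenius theorem [8, Section 8.5], there is a stochastic vector $v$ such that $v^\top\overline W=v^\top$ and $\overline W^n\to\mathbf 1v^\top$. We write $v_{\rm m}\doteq\min_{i\in\mathcal L}v_i$. The *nominal consensus* and the *asymptotic deviation* of agent $i\in\mathcal L$ are

$$
x^*\doteq v^\top x_0^{\mathcal L},\qquad D^i\doteq\limsup_{t\to\infty}|x_t^i-x^*|.
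$$

### B. Resilient Consensus Protocol

The protocol of [1] updates each $i\in\mathcal L$ by

$$
x_{t+1}^i=\lambda_tx_0^i+(1-\lambda_t)\sum_{j\in\mathcal N_i\cup\{i\}}w_{ij}(t)\,x_t^j. \tag{RES}
$$

**Trust.** At every time $t$, agent $i\in\mathcal L$ obtains an observation $\alpha_{ij}(t)\in[0,1]$ about each $j\in\mathcal N_i$.

**Assumption 3** (Informative observations). On each link, the observations are independent over time. Their mean is $\frac12+E_{\mathcal L}$ if $j\in\mathcal L$ and $\frac12+E_{\mathcal M}$ if $j\in\mathcal M$, where $E_{\mathcal M}<0<E_{\mathcal L}$.

Independence is stated explicitly in [3] and enters [1] through the misclassification bound quoted there.

**Weights.** The neighbors trusted by $i$ at time $t$ are

$$
\mathcal N_i(t)\doteq\Big\{j\in\mathcal N_i:\sum_{k=0}^t\big(\alpha_{ij}(k)-\tfrac12\big)\ge0\Big\}.
$$

The weight $w_{ij}(t)$ is $1/(|\mathcal N_i(t)|+1)$ for $j\in\mathcal N_i(t)\cup\{i\}$ and zero otherwise. A neighbor is *misclassified* if it is malicious and trusted, or legitimate and not trusted. Let $T_{\rm f}\ge0$ be the first time from which no misclassification occurs, and set

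$$
\kappa\doteq2\min\{E_{\mathcal L}^2,E_{\mathcal M}^2\},\qquad K\doteq\frac{Ld_{\rm M}}{1-e^{-\kappa}}.
$$

The next lemma is essentially from [3]. We include its proof.

**Lemma 1** (Misclassification). *Under Assumption 3, a given neighbor is misclassified at time $t$ with probability at most $e^{-2E_{\mathcal L}^2(t+1)}$ if it is legitimate, and at most $e^{-2E_{\mathcal M}^2(t+1)}$ if it is malicious. Moreover,*

$$
\mathbb P[T_{\rm f}>\tau]\le Ke^{-\kappa\tau}\qquad\forall\tau\in\mathbb R. \tag{1}
$$

*In particular, $T_{\rm f}$ is almost surely (a.s.) finite and has finite mean.*

*Proof.* Hoeffding's inequality [9] states that a sum of $n$ independent $[0,1]$-valued variables deviates from its mean by at least $na$ in a given direction with probability at most $e^{-2na^2}$, for $a>0$. Taking $n=t+1$ gives the first claim.

If $T_{\rm f}>\tau\ge0$, one of at most $Ld_{\rm M}$ links is misclassified at a time $t$ with $t+1>\tau$. Summing over these links and times gives (1). For $\tau<0$, (1) holds because $K\ge1$. ∎

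**Confidence.** As in the analysis of [1], the anchor is

$$
\lambda_t=ce^{-\gamma t},\qquad 0<c<1,\quad\gamma>0. \tag{2}
$$

## III. Performance Analysis

Throughout this section, the legitimate agents run (RES) with the anchor (2).

### A. Convergence to Consensus

This subsection is needed only for the sharper bound in Section III-B2. Convergence to a consensus is known [1], [7], and the case $T_{\rm f}=0$ of the following lemma is contained in [6, Theorem 1]. We use the standard device of following the Perron-weighted average of the states. Define $\pi_t\doteq\prod_{k\ge t}(1-\lambda_k)$.

**Lemma 2** (Consensus value). *Under Assumptions 1–3, a.s. every legitimate state converges to*

$$
x_\infty\doteq x^*+\pi_{T_{\rm f}}\,v^\top\big(x_{T_{\rm f}}^{\mathcal L}-x_0^{\mathcal L}\big).
$$

*Proof.* For $t\ge T_{\rm f}$, the protocol reads $x_{t+1}^{\mathcal L}=\lambda_tx_0^{\mathcal L}+(1-\lambda_t)\overline Wx_t^{\mathcal L}$. Multiplying by $v^\top$ gives

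$$
v^\top x_{t+1}^{\mathcal L}-x^*=(1-\lambda_t)\big(v^\top x_t^{\mathcal L}-x^*\big),
$$

so $v^\top x_t^{\mathcal L}\to x_\infty$.

For the same times $t$, we have $\|x_{t+1}^{\mathcal L}-\overline Wx_t^{\mathcal L}\|_\infty\le2\eta\lambda_t$. Since $\overline W$ does not increase the maximum norm,

$$
\big\|x_{t+n}^{\mathcal L}-\overline W^nx_t^{\mathcal L}\big\|_\infty\le2\eta\sum_{k\ge t}\lambda_k\qquad\forall n\ge0 .
$$

Letting $n\to\infty$ yields

$$
\limsup_{n\to\infty}\|x_n^{\mathcal L}-x_\infty\mathbf 1\|_\infty\le|v^\top x_t^{\mathcal L}-x_\infty|+2\eta\sum_{k\ge t}\lambda_k,
$$

and the right-hand side vanishes as $t\to\infty$. ∎

### B. Deviation from Nominal Consensus

#### 1) Bound on Deviation

We first recall the constants of [1]. With $\delta\doteq1/(d_{\rm M}+1)$, $a\vee b\doteq\max\{a,b\}$, and empty sums equal to zero, they are

$$
\begin{aligned}
s(\gamma)&\doteq-\frac1\gamma-\frac{\ln(1-ce^{-\gamma})}{\gamma}\cdot\frac{1-ce^{-\gamma}}{ce^{-\gamma}},\\
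\ell_1&\doteq(1-\lambda_{T_{\rm f}\vee1})^{\frac1{1-e^{-\gamma}}}\Big(\lambda_{(T_{\rm f}-1)\vee0}+\big(\delta(1-\lambda_1)\big)^{T_{\rm f}-1}\sum_{k=0}^{T_{\rm f}-2}\lambda_k\Big),\\
\ell_2&\doteq1-e^{s(\gamma)},\qquad\ell\doteq\min\{\ell_1,\ell_2\},\\
\xi&\doteq\frac1{e^{2E_{\mathcal M}^2}-1}-\frac{c(1+e^{-\gamma})}{e^{2E_{\mathcal M}^2}-e^{-\gamma}}+\frac{c^2e^{-\gamma}}{e^{2E_{\mathcal M}^2}-e^{-2\gamma}}.
\end{aligned}
$$

The function $u(\epsilon)=u_{\mathcal L}(\epsilon/2)+u_{\mathcal M}(\epsilon/2)$ of [1], written out, is

$$
u(\epsilon)=\frac4\epsilon\Big(e^{s(\gamma)}\big(1-\delta^{\mathbb E[T_{\rm f}]}\big)+1-v_{\rm m}\mathbb E[\ell]\Big)+\frac{L\min\{d_{\rm M},M\}}{\epsilon}\,\xi. \tag{3}
$$

**Theorem 1** (Deviation from nominal consensus [1, Theorem 1]). *Under Assumptions 1–3, for every $i\in\mathcal L$ and $\epsilon>0$,*

$$
\mathbb P[D^i>\epsilon]\le\eta\,u(\epsilon).
$$

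*Proof.* Expanding the product below into three geometric series shows that

$$
\xi=\sum_{t\ge0}(1-\lambda_t)(1-\lambda_{t+1})\,e^{-2E_{\mathcal M}^2(t+1)}\ge0. \tag{4}
$$

In (3), the term containing $e^{s(\gamma)}$ is nonnegative and $\ell\le\ell_2<1$. By Markov's inequality, it therefore suffices to show

$$
\mathbb E[D^i]\le4\eta(1-v_{\rm m})+\eta L\min\{d_{\rm M},M\}\,\xi. \tag{5}
$$

**Case $L\ge2$.** The entries of $v$ sum to one, so $v_{\rm m}\le\frac12$. Both $x_t^i$ and $x^*$ lie in $[-\eta,\eta]$. Hence $D^i\le2\eta\le4\eta(1-v_{\rm m})$, which gives (5).

**Case $L=1$.** Here $x^*=x_0^i$ and every neighbor is malicious. Let $y_t\doteq|x_t^i-x_0^i|$ and $n_t\doteq|\mathcal N_i(t)|$. Each trusted neighbor has weight at most $\frac12$ and a state within $2\eta$ of $x_0^i$. Thus (RES) gives $y_{t+1}\le(1-\lambda_t)(y_t+\eta n_t)$, and so

$$
(1-\lambda_{t+1})y_{t+1}\le(1-\lambda_t)y_t+\eta(1-\lambda_t)(1-\lambda_{t+1})n_t .
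$$

Summing over $t$, with $y_0=0$ and $\lambda_t\to0$, we get $D^i\le\eta\sum_{t\ge0}(1-\lambda_t)(1-\lambda_{t+1})n_t$. Lemma 1 gives $\mathbb E[n_t]\le\min\{d_{\rm M},M\}e^{-2E_{\mathcal M}^2(t+1)}$, and (5) follows from (4). ∎

The series (4) comes from [1, Section III-B2], and the case $L=1$ is a scalar version of the estimate made there.

*Remark 1* (The bound is uninformative for $L\ge2$). The proof shows that $\eta u(\epsilon)\ge2\eta/\epsilon$ whenever $L\ge2$. For $\epsilon\le2\eta$ the bound is then at least one, and for $\epsilon\ge2\eta$ the event $\{D^i>\epsilon\}$ is empty. In this case Theorem 1 holds for any update rule that keeps the states in $[-\eta,\eta]$.

#### 2) Sharper Bound on Deviation

To obtain a bound that reflects the protocol, we limit how far an agent can move before $T_{\rm f}$. As in [3] and [1], we use that an agent always keeps some weight on itself, here $w_{ii}(t)\ge\delta$. Define $p_t\in(0,1]$ by

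$$
p_0\doteq1,\qquad p_{t+1}\doteq\lambda_t+\delta(1-\lambda_t)p_t. \tag{6}
$$

**Lemma 3** (Distance from the initial state). *Under Assumption 1, $|x_t^i-x_0^i|\le2\eta(1-p_t)$ for all $i\in\mathcal L$ and $t\ge0$.*

*Proof.* We use induction on $t$, the case $t=0$ being clear. By (RES),

$$
x_{t+1}^i-x_0^i=(1-\lambda_t)\sum_jw_{ij}(t)\,(x_t^j-x_0^i).
$$

The difference with $j=i$ has magnitude at most $2\eta(1-p_t)$, and the others at most $2\eta$. Hence

$$
|x_{t+1}^i-x_0^i|\le2\eta(1-\lambda_t)\big(1-w_{ii}(t)p_t\big)\le2\eta(1-p_{t+1}).\qquad∎
$$

**Theorem 2** (Pathwise deviation). *Under Assumptions 1–3, for every $i\in\mathcal L$,*

$$
D^i\le2\eta\,\pi_{T_{\rm f}}(1-p_{T_{\rm f}})\qquad\text{a.s.} \tag{7}
$$

*Consequently:*

*(i) $D^i\le2\eta(1-\ell_1)$ a.s., and $\mathbb P[D^i>\epsilon]\le\frac12\eta u(\epsilon)$ for all $\epsilon>0$;*

*(ii) for $0<\epsilon<2\eta$,*

$$
\mathbb P[D^i>\epsilon]\le K\Big(\frac\gamma c\ln\frac{2\eta}\epsilon\Big)^{\kappa/\gamma}. \tag{8}
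$$

*Proof.* Write $T=T_{\rm f}$. Lemma 2 gives $D^i=\pi_T|v^\top(x_T^{\mathcal L}-x_0^{\mathcal L})|$. Since $v$ is stochastic, Lemma 3 gives (7).

(i) If $T=0$, then $\ell_1\le c<p_0$. If $T\ge1$, unrolling (6) gives

$$
p_T\ge\sum_{k=0}^{T-1}\lambda_k\prod_{r=k+1}^{T-1}\delta(1-\lambda_r)\ge\lambda_{T-1}+\big(\delta(1-\lambda_1)\big)^{T-1}\sum_{k=0}^{T-2}\lambda_k\ge\ell_1 .
$$

The middle step holds because each product has at most $T-1$ factors, all in $[\delta(1-\lambda_1),1]$. In both cases, (7) yields $D^i\le2\eta(1-\ell_1)$. Since $v_{\rm m}\ell\le\ell_1$, Markov's inequality and (3) give

$$
\mathbb P[D^i>\epsilon]\le\frac{2\eta}\epsilon\big(1-v_{\rm m}\mathbb E[\ell]\big)\le\tfrac12\eta u(\epsilon).
$$

(ii) From $1-a\le e^{-a}$ and $1-e^{-\gamma}\le\gamma$, we have

$$
\pi_T\le\exp\Big(-\frac{\lambda_T}{1-e^{-\gamma}}\Big)\le\exp\Big(-\frac{ce^{-\gamma T}}\gamma\Big). \tag{9}
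$$

By (7) and (9), the event $D^i>\epsilon$ forces $ce^{-\gamma T}<\gamma\ln(2\eta/\epsilon)$, that is,

$$
T>\tau\doteq\frac1\gamma\ln\frac{c}{\gamma\ln(2\eta/\epsilon)}.
$$

Substituting this $\tau$ in (1) gives (8). ∎

Part (i) proves Theorem 1 a second time, for all $L$ at once and without relying on the slack noted in Remark 1. Estimate (7) holds with equality when $L=1$, $x_0^i=-\eta$, and all neighbors transmit $\eta$ and are trusted at every time before $T_{\rm f}$.

*Remark 2* (Choice of $\gamma$). The time $T_{\rm f}$ does not depend on $\gamma$. By (7) and (9), the deviation therefore tends to zero a.s. and in expectation as $\gamma\to0$ with $c$ fixed, whatever the malicious agents transmit within the state bound. The price of a small $\gamma$ is slow convergence. This tradeoff is studied in [7], whose improved bounds we do not compare with (8).

## IV. Numerical Example

We evaluate the bounds for the parameters used in the simulations of [1]: $L=50$, $M=10$, $\eta=1$, and $c=0.9$. We assume a strongly connected legitimate subgraph and use only $d_{\rm M}\le59$. The figures below are values of the formulas and involve no simulation.

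Take $\epsilon=0.01$. Since $v_{\rm m}\le1/50$, the right-hand side in Theorem 1 is at least $392$ for every $\gamma$.

If the trust observations have means $0.7$ and $0.3$, then $\kappa=0.08$ and $K<3.9\cdot10^4$. At $\gamma=0.01$, bound (8) gives

$$
\mathbb P[D^i>0.01]\le3.9\cdot10^4\cdot(0.059)^8<6\cdot10^{-6}.
$$

With the noisier means $0.55$ and $0.45$, we have $\kappa=0.005$ and $K<6\cdot10^5$. A similar guarantee from (8) now needs a slower decay: $\gamma=0.001$ gives a probability below $5\cdot10^{-6}$.

## V. Conclusions

The deviation theorem of [1] follows from the state bound when there are at least two legitimate agents, and from a scalar recursion when there is one. Under the same assumptions, following the Perron-weighted average and each agent's distance from its initial state gives a stronger, pathwise estimate. The resulting tail bound vanishes as the decay rate of the anchor tends to zero.
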